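\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{apd}{Lemma}
\renewcommand{\theapd}{A.\arabic{apd}}
\numberwithin{equation}{section}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\x}{\boldsymbol x}
\newcommand{\y}{\boldsymbol y}
\newcommand{\e}{\boldsymbol e}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\beps}{\boldsymbol\varepsilon}
\newcommand{\E}{\mathrm E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\im}{Im}
\newcommand{\pf}{\noindent{\bf (Proof)}~}

\begin{document}

\begin{center}
{\Large\bf Optimal improvement of the weighted Hotelling--Dempster\\[3pt]
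location test in high-dimensional data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\it We study the one-sample location problem when the dimension is proportional to the sample size. Hyodo and Nishiyama (2014) found the best weighted average of Hotelling's and Dempster's statistics on the parameter set where these two tests have equal local power. We solve the corresponding maximin problem in the class of all tests. For every regular limiting population spectrum without outliers, we determine the largest local power that can be guaranteed on this set, and we attain it by a test of exact size that does not know the spectrum. A second test is at least as powerful as the weighted average in every direction of the mean, and improves its local efficiency by the largest possible uniform factor. The same construction applies to Hotelling's test and to each ridge-regularized test. We give an explicit necessary and sufficient condition for the improvement to be strict. It holds for all first-order autoregressive covariance matrices, and the gain on the set of equal power can be arbitrarily large. If outlying population eigenvalues are allowed, the weighted average is itself asymptotically maximin among all tests.}
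\end{quote}

\section{Introduction}

Suppose that $\x_1,\ldots,\x_N$ are independent $\mathcal N_p(\bmu,\Sigma)$ vectors with $\Sigma$ unknown, and that we wish to test
\[
H_0:\bmu=\bmu_0\quad\mbox{vs.}\quad H_1:\bmu\ne\bmu_0 .
\]
Write $\bar\x$ for the sample mean, $S$ for the unbiased sample covariance matrix, and $n=N-1$. Hotelling's statistic and the statistic of Dempster (1958) are
\[
T^2=N(\bar\x-\bmu_0)'S^{-1}(\bar\x-\bmu_0),\qquad D_n=\frac{N\|\bar\x-\bmu_0\|^2}{\tr S}.
\]
Their powers are governed by $\Delta^2=(\bmu-\bmu_0)'\Sigma^{-1}(\bmu-\bmu_0)$ and $\Delta_I^2=\|\bmu-\bmu_0\|^2$, respectively. Let $p/n\to c\in(0,1)$, $\tr\Sigma^k/p\to a_k$, $\sqrt n\Delta^2\to\vartheta>0$ and $\Delta_I^2/\Delta^2\to\tau$. We say that a test has \emph{efficiency} $u$ if its power tends to
\[
\beta(u)=\Phi\bigl(\vartheta u/\sqrt2-z_\alpha\bigr),
\]
where $z_\alpha$ is the upper $\alpha$ point of $\mathcal N(0,1)$. Hotelling's test has efficiency $\sqrt{(1-c)/c}$ and Dempster's test has efficiency $\tau/\sqrt{ca_2}$; see Bai and Saranadasa (1996). These agree on the set of sequences of alternatives
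\[
\Omega_0:\quad \Delta_I^2/\Delta^2\to\tau_0=\sqrt{(1-c)a_2}.
\]

Hyodo and Nishiyama (2014) introduced the statistics
\[
T(\rho)=\rho\sqrt n\left(\frac{T^2}{n}-\frac{p}{N-p}\right)+(1-\rho)\sqrt n(D_n-1),\qquad 0\le\rho\le1 .
\]
Their Proposition 2.1 shows that the best member of this class on $\Omega_0$ has weight $\rho^*=\{1+ca_1a_2^{-1/2}(1-c)^{-3/2}\}^{-1}$. Its efficiency, as computed in their Appendix A.3, is
\begin{equation}\label{V0}
V_0=\sqrt{\frac{2(1-c)}{c(1+\kappa)}},\qquad \kappa=a_1\sqrt{\frac{1-c}{a_2}} .
\end{equation}
Outside $\Omega_0$, the test based on $T(\rho^*)$ is never the worst of the three, although it can lose to either of its components.

Larger classes of statistics have since been studied. Li, Aue, Paul, Peng and Wang (2020) tuned the ridge-regularized statistic of Chen et al.\ (2011) to a prior on the mean, combined several such statistics, and found a minimax choice within the ridge class. Li, Aue and Paul (2020) treated analytic shrinkage functions of $S$, and Robinson and Latimer (2025) obtained the best shrinkage function for a Gaussian prior on the mean. Regularized tests for elliptical data were given by Feng et al.\ (2026) and Zhao et al.\ (2026). The optimality results in this line of work concern a prescribed class of statistics and prescribed priors. Wang (2026) obtained maximin results in a different regime, with $n=o(p)$ and a few dominant eigenvalues. As far as we know, the literature does not determine the best power that an arbitrary test can guarantee on $\Omega_0$ for a given spectrum, nor whether $T(\rho^*)$ or a ridge test can be improved in all directions at once.

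We answer both questions. We replace the number $\rho$ by a function that weights the eigenvalues of the Gram matrix of the observations. The direction of the mean is described by a probability measure $\nu$ on the population spectrum. We show that the best efficiency that any test can guarantee at $\nu$ is an explicit convex functional $\chi(\nu)$. Minimizing an estimate of this functional gives a maximin test on $\Omega_0$, and a weighted minimization gives the best uniform improvement of $T(\rho^*)$. Both improvements are strict exactly when the equation
\[
c\int\frac{s}{s-t}\,dF(s)=1
\]
has a positive root outside the support of the limiting spectral distribution $F$ of $\Sigma$. Our conditions on $\Sigma$ are stronger than the moment conditions of Hyodo and Nishiyama. Some strengthening is unavoidable, because we also prove that under their conditions alone no test can guarantee more than $V_0$ on $\Omega_0$.

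Section 2 defines the tests and states the results. Section 3 evaluates them for particular covariance structures, and Section 4 concludes. Auxiliary lemmas and the proofs are collected in the appendix.

\section{Description of the spectrally weighted test statistic and its asymptotic properties}

Let $X=(\x_1-\bmu_0,\ldots,\x_N-\bmu_0)$, $G=X'X/N$ and $\e=N^{-1/2}(1,\ldots,1)'$. For a real function $f$, which we call a weight, put
\[
Q(f)=\sqrt N\left\{\e'f(G)\e-N^{-1}\tr f(G)\right\}.
\]
For $f(x)=x$, the form $\e'f(G)\e$ is $\|\bar\x-\bmu_0\|^2$. For $g_0(x)=1_{\{x>0\}}$ and $p<N$, it is $T^2/(n+T^2)$. For $g_\lambda(x)=x/(x+\lambda)$ with $\lambda>0$, it is $R/(1+R)$, where $R=(\bar\x-\bmu_0)'(nS/N+\lambda I_p)^{-1}(\bar\x-\bmu_0)$ is the ridge statistic.

We allow a random weight $\hat f$, provided that it is determined by the eigenvalues of $G$. The test $\varphi(\hat f)$ rejects $H_0$ when $\e'\hat f(G)\e$ lies in the upper fraction $\alpha$ of the $2^N$ values
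\[
N^{-1}\beps'\hat f(G)\beps,\qquad \beps\in\{-1,1\}^N,
\]
with randomization at the boundary. The idea of keeping a test exact by choosing weights from invariants of the null model is that of L\"auter (1996). For sign changes in high dimension, see Wang and Xu (2019), and also Wang (2026), who applies them to spectral modifications of a Gram matrix.

Let $t_1,\ldots,t_p$ and $\boldsymbol\gamma_1,\ldots,\boldsymbol\gamma_p$ be the eigenvalues and orthonormal eigenvectors of $\Sigma$, and let $\Lambda=\diag(t_1,\ldots,t_p)$. Define the probability measures
\[
F_p=\frac1p\sum_{j=1}^p\delta_{t_j},\qquad
\nu_p=\frac1{\Delta^2}\sum_{j=1}^p\frac{\{\boldsymbol\gamma_j'(\bmu-\bmu_0)\}^2}{t_j}\,\delta_{t_j}.
\]
The mean of $\nu_p$ is $\Delta_I^2/\Delta^2$. With $\Rightarrow$ denoting weak convergence, we use the following conditions.
\begin{itemize}
\item[(B1)] $n,p\to\infty$ and $p/n\to c\in(0,\infty)$.
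\item[(B2)] $F_p\Rightarrow F$, the support $K$ of $F$ is a compact subset of $(0,\infty)$, and $\max_j{\rm dist}(t_j,K)\to0$.
\item[(B3)] $J(t)>1$ for all $t\in K$, where $J(w)=c\int s^2|s-w|^{-2}dF(s)\in(0,\infty]$.
\item[(B4)] $\sqrt n\Delta^2\to\vartheta\in(0,\infty)$ and $\nu_p\Rightarrow\nu$.
\end{itemize}
Whenever $T(\rho)$, $g_0$ or $\Omega_0$ is involved, we also assume $c<1$. The regularity condition (B3) holds, with $J=\infty$ on $K$, if $K$ is finite or if $F$ has a density bounded below on a finite union of intervals $K$. The limit $\nu$ belongs to the set $\mathcal P(K)$ of probability measures on $K$. Convergence of $\nu_p$ always holds along subsequences, so (B4) does not restrict the direction of the mean.

Define
\[
Z(w)=w+c\int\frac{sw}{w-s}\,dF(s).
\]
We use the Marchenko--Pastur theorem in the following form (Silverstein, 1995). For each $z$ in the upper half-plane $\mathbb C^+$, the equation $Z(\omega)=z$ has a unique solution $\omega(z)\in\mathbb C^+$. Moreover, $-1/\omega(z)$ is the Stieltjes transform $\int(x-z)^{-1}dP_0(x)$ of a probability measure $P_0$ on $[0,(1+\sqrt c)^2\max K]$, which is the limiting spectral distribution of $G$ under $H_0$. The function $\omega$ extends continuously to the real line and, under (B3), takes no value in $K$ (Lemma \ref{omega}). We may therefore define
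\begin{equation}\label{chi}
h_t(x)=\frac{|\omega(x)|^2}{|\omega(x)-t|^2},\qquad h_\nu=\int h_t\,d\nu(t),\qquad
\chi(\nu)=\left\{\int(h_\nu-1)^2dP_0\right\}^{1/2}.
\end{equation}
Each $h_\nu$ is a continuous probability density with respect to $P_0$. Apart from a factor $x/(ct)$, $h_t(x)$ is the eigenvector overlap function of Ledoit and P\'ech\'e (2011). Below, $\Var$, $\sd$ and $\Cov$ of functions refer to $P_0$.

\begin{lem}\label{power}
{\rm (i)} If the vectors $\x_i-\bmu_0$ are independent and symmetric about zero, then $\varphi(\hat f)$ rejects with probability exactly $\alpha$, for all $N$ and $p$.

{\rm (ii)} Assume normality and {\rm (B1)--(B4)}. Suppose that $\hat f$ converges in probability, uniformly on compact sets, to a continuous function $f$. Then
\[
Q(\hat f)\xrightarrow{d}\mathcal N\bigl(\vartheta\Cov(f,h_\nu),\,2\Var f\bigr).
\]
If $\Var f>0$, the efficiency of $\varphi(\hat f)$ is $\int r_f\,d\nu$, where $r_f(t)=\Cov(f,h_t)/\sd(f)$.
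\end{lem}
\pf Given in Appendix A.2.

\medskip
The existing tests fit into this description. Put $f_\rho(x)=\rho(1-c)^{-2}g_0(x)+(1-\rho)x/(ca_1)$, and for $\lambda>0$ put $\ell=-\omega(-\lambda)>0$. Lemma \ref{moments} gives
\begin{align}
r_{f_\rho}(t)&=\frac{\rho/(1-c)+(1-\rho)t/(ca_1)}
{\{\rho^2c/(1-c)^3+(1-\rho)^2a_2/(ca_1^2)+2\rho(1-\rho)/(1-c)\}^{1/2}},\label{rrho}\\
r_{g_\lambda}(t)&=\frac{t}{t+\ell}\left\{\frac{1-J(-\ell)}{J(-\ell)}\right\}^{1/2}.\label{rridge}
\end{align}
In our notation, Lemma 2.1 of Hyodo and Nishiyama (2014) says that $T(\rho)$ has efficiency $\int r_{f_\rho}d\nu$. Formula (\ref{rridge}) is the one-sample form of the ridge power formula in Theorem 2.1 of Li, Aue, Paul, Peng and Wang (2020). We call the functions (\ref{rrho}) and (\ref{rridge}) \emph{benchmarks}.

The Cauchy--Schwarz inequality gives $\int r_f\,d\nu\le\chi(\nu)$ for every weight. Our first proposition extends this bound to arbitrary tests. We say that tests $\varphi_n$ have \emph{asymptotic level} $\alpha$ if $\limsup_n\sup_O\E_{\bmu_0,O\Lambda O'}[\varphi_n]\le\alpha$, where $O$ ranges over the orthogonal matrices. Such tests need not be invariant, and they may depend on $\Lambda$, $\vartheta$ and $\nu$.

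\begin{prp}\label{upper}
Assume {\rm (B1)--(B3)}, and let $\varphi_n$ have asymptotic level $\alpha$. For every $\vartheta>0$ and $\nu\in\mathcal P(K)$ there are alternatives $(\bmu,\Sigma)$, with the given eigenvalues $\Lambda$ and satisfying {\rm (B4)}, along which
\[
\limsup_n\E_{\bmu,\Sigma}[\varphi_n]\le\beta(\chi(\nu)).
\]
\end{prp}
\pf Given in Appendix A.3.

\medskip
For $\tau\in[\min K,\max K]$ and a benchmark $r$, define
\begin{align}
V(\tau)&=\min\left\{\chi(\nu):\nu\in\mathcal P(K),\ \int t\,d\nu(t)=\tau\right\},\label{V}\\
\gamma(r)&=\min\left\{\chi(\nu)\Big/\int r\,d\nu:\nu\in\mathcal P(K)\right\}\ \ge1.\label{gamma}
\end{align}
Each minimum is attained at a unique measure, as shown in Appendix A.5. To use these measures in a test, we must estimate both $F$ and its support. We do so by trimming a moment estimator of the kind studied by Bai et al.\ (2010) and Kong and Valiant (2017).

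Put $\hat c=p/N$, $d=\lceil\sqrt{\log N}\,\rceil$, $m=\lceil d^{1/4}\rceil$ and $\hat L=2\|G\|$, where $\|\cdot\|$ is the operator norm. With $u(z)=N^{-1}\tr(zI_N-G)^{-1}$, define $\tilde a_1,\tilde a_2,\ldots$ by matching powers of $1/z$ in
\begin{equation}\label{series}
zu(z)-1=\hat c\sum_{k\ge1}\tilde a_ku(z)^k .
\end{equation}
For example, $\tilde a_1=\tr G/p$ and $\tilde a_2=\{\tr G^2-(\tr G)^2/N\}/p$. Let $\tilde F$ minimize $\max_{k\le d}\hat L^{-k}|\int s^kd\tilde F-\tilde a_k|$ over the probability measures on $\{j\hat L/N:1\le j\le N\}$. Divide $(0,\hat L]$ into $m$ intervals of equal length, delete those of $\tilde F$-mass less than $m^{-2}$, and renormalize. Call the resulting measure $\hat F$ and its support $\hat K$.

\begin{lem}\label{estimate}
Assume {\rm (B1)}, {\rm (B2)} and $\Delta^2=O(n^{-1/2})$. Then, in probability, $\hat F\Rightarrow F$ and $\hat K\to K$ in the Hausdorff distance.
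\end{lem}
\pf Given in Appendix A.4.

\medskip
Now replace $(c,F,K)$ by $(\hat c,\hat F,\hat K)$ in (\ref{chi})--(\ref{gamma}), and also in $\tau_0$ and $\rho^*$ when these are used. If $\tau$ falls outside $[\min\hat K,\max\hat K]$, move it to the nearer endpoint. Both minimizations become finite convex quadratic programs, the second after the change of variable $\nu\mapsto\nu/\int r\,d\nu$. With $\hat\nu$ the minimizer, we propose the weight
\begin{equation}\label{weight}
\hat f(x)=\sum_{t\in\hat K}\hat\nu(\{t\})\frac{|\hat\omega(x)|^2}{|\hat\omega(x)-t|^2}.
\end{equation}
We write $\varphi_\tau$ for the test $\varphi(\hat f)$ obtained from (\ref{V}), and $\varphi^r$ for the one obtained from (\ref{gamma}). Ties in a minimization are broken by a fixed measurable rule, and we set $\hat f=0$ if the construction is undefined. Neither test involves $\vartheta$, and both have exact size by Lemma \ref{power}(i). The next proposition is our main result.

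\begin{prp}\label{main}
Assume {\rm (B1)--(B3)}.

{\rm (i)} Let $\tau\in[\min K,\max K]$. Along every sequence satisfying {\rm (B4)} with $\Delta_I^2/\Delta^2\to\tau$, the limiting power of $\varphi_\tau$ is at least $\beta(V(\tau))$. No tests of asymptotic level $\alpha$ guarantee a larger value. In particular, $\varphi_{\tau_0}$ is asymptotically maximin on $\Omega_0$ among all tests, whenever $\Omega_0$ is nonempty.

{\rm (ii)} Let $r$ be a benchmark. Along every sequence satisfying {\rm (B4)}, the limiting power of $\varphi^r$ is at least
\[
\beta\left(\gamma(r)\int r\,d\nu\right).
\]
No tests of asymptotic level $\alpha$ have this property with a constant larger than $\gamma(r)$.
\end{prp}
\pf Given in Appendix A.5.

\medskip
It remains to decide when the improvement is strict. For $\lambda\ge0$, consider the condition
\[
({\rm C}_\lambda)\qquad c\int\frac{s}{s-t}\,dF(s)=1+\frac\lambda t\quad\mbox{for some }t\in(0,\infty)\setminus K .
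\]

\begin{prp}\label{strict}
Assume {\rm (B1)--(B3)}.

{\rm (i)} For $0<\rho\le1$, we have $\gamma(r_{f_\rho})>1$ if and only if $({\rm C}_0)$ holds. For $\lambda>0$, we have $\gamma(r_{g_\lambda})>1$ if and only if $({\rm C}_\lambda)$ holds. For Dempster's test, $\gamma(r_{f_0})=1$ always.

{\rm (ii)} If $({\rm C}_0)$ holds and $\tau_0\in[\min K,\max K]$, then $V(\tau_0)>V_0$. If $({\rm C}_0)$ fails, then $\tau_0\in[\min K,\max K]$ and $V(\tau_0)=V_0$.

{\rm (iii)} With $a=\min K$, condition $({\rm C}_\lambda)$ holds if
\begin{equation}\label{edge}
c\int\frac{s}{s-a}\,dF(s)>1+\frac\lambda a,
\end{equation}
where the integral may be infinite. If $K$ is an interval, {\rm (\ref{edge})} is also necessary.

{\rm (iv)} We have $\gamma(r_{f_{\rho^*}})\le\sqrt{2/(1+\kappa)}$.
\end{prp}
\pf Given in Appendix A.6.

\medskip
These results also sharpen the three-way comparison of Hyodo and Nishiyama. For $r=r_{f_{\rho^*}}$, formula (\ref{rrho}) reduces to $r(t)=V_0(1+t/\tau_0)/2$. Hence $\varphi^r$ is asymptotically at least as powerful as both Hotelling's and Dempster's tests whenever
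\[
k\le\tau/\tau_0\le1/k,\qquad k=\sqrt{2(1+\kappa)}\big/\gamma(r)-1>0 .
\]
Setting $\gamma(r)=1$ gives the interval of their Proposition 2.3, so ours is strictly wider under $({\rm C}_0)$.

Lastly, we show that the exclusion of outliers in (B2) cannot be dropped. Without it, the optimality of $T(\rho^*)$ on $\Omega_0$ extends from weighted averages to all tests.

\begin{prp}\label{outlier}
Assume {\rm (B1)} with $c<1$. Let $F$ be any probability measure with compact support in $(0,\infty)$, and let $\vartheta>0$. There is an interval $[a,b]\subset(0,\infty)$ with the following property. If the size of $\varphi_n$ over all $\Sigma$ with eigenvalues in $[a,b]$ is at most $\alpha+o(1)$, then there is a sequence in $\Omega_0$, with eigenvalues in $[a,b]$, with $F_p\Rightarrow F$ and satisfying {\rm (B4)}, along which $\limsup_n\E_{\bmu,\Sigma}[\varphi_n]\le\beta(V_0)$.
\end{prp}
\pf Given in Appendix A.7.

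\section{Numerical results}

We evaluate the results for four covariance structures. All values come from the limiting formulas; we have not run simulations.

\medskip\noindent{\it Toeplitz matrices.}
Let $\Sigma$ be Toeplitz with a positive Lipschitz symbol $\phi$. Its eigenvalues lie in the range of $\phi$, and by Szeg\H{o}'s theorem $F$ is the law of $\phi(\theta)$ for uniform $\theta$. The Lipschitz property gives $F([t-\epsilon,t+\epsilon])\ge\epsilon/C$ for $t\in K$ and small $\epsilon$. Thus $J=\infty$ on $K$, and the integral in (\ref{edge}) diverges. Hotelling's test, $T(\rho^*)$ and each ridge test are therefore strictly improved in every direction, for every $c$ at which they are defined. This covers the matrices $\Sigma=(\eta^{|i-j|})$ used in the simulations of Hyodo and Nishiyama.

\medskip\noindent{\it The identity matrix.}
If $F=\delta_1$, then $h_1(x)=x/c$ on the support of $P_0$, and $\chi(\delta_1)=c^{-1/2}$. The factor $\gamma$ equals $(1-c)^{-1/2}$ for Hotelling's test and $\{2/(1+\sqrt{1-c})\}^{1/2}$ for $T(\rho^*)$. So the bound in Proposition \ref{strict}(iv) is attained.

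\medskip\noindent{\it A triangular spectrum.}
Let $F$ have density $2(s-a)/(b-a)^2$ on $[a,b]$. Then $J=\infty$ on $[a,b]$ and $\int s/(s-a)\,dF=(b+a)/(b-a)$. If $c\le(b-a)/(b+a)$, the test based on $T(\rho^*)$ is asymptotically maximin on $\Omega_0$ among all tests. Above this threshold it is strictly dominated.

\medskip\noindent{\it Two distinct eigenvalues.}
Fix $c<1$ and let $F=\epsilon\delta_s+(1-\epsilon)\delta_1$, where $1-\sqrt c<s<\sqrt{1-c}$. As $\epsilon\to0$, we have $\tau_0\to\sqrt{1-c}$, and the mass at $s$ of the only $\nu\in\mathcal P(K)$ with mean $\tau_0$ tends to $(1-\sqrt{1-c})/(1-s)$. Since $c/(1-s)^2>1$, Lemma \ref{omega}(ii) allows us to compute the limit of $V(\tau_0)$ with $F=\delta_1$.

In that case the bulk of $P_0$ is parametrized by $\omega=1+\sqrt c\,e^{i\theta}$ and $x=|\omega|^2$ for $0<\theta<\pi$, and
\[
h_1\,dP_0=\frac2\pi\sin^2\theta\,d\theta,\qquad
\frac{h_s}{h_1}=\sum_{k\ge0}\left(\frac{s-1}{\sqrt c}\right)^k\frac{\sin(k+1)\theta}{\sin\theta}.
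\]
Orthogonality of the sines gives $\Var h_1=1/c$, $\Cov(h_1,h_s)=s/c$ and $\Var h_s=s^2/\{c-(1-s)^2\}$. Consequently,
\begin{equation}\label{two}
\lim_{\epsilon\to0}V(\tau_0)^2=\frac{1-c}{c}+\frac{(1-\sqrt{1-c})^2s^2}{c\{c-(1-s)^2\}} .
\end{equation}
Table 1 gives some values.

\begin{center}
Table 1. Efficiencies on $\Omega_0$ for $c=0.64$, in the limit $\epsilon\to0$\\[4pt]
\begin{tabular}{cccccc}
\hline
$s$&0.36&0.25&0.22&0.21&0.201\\
\hline
$T^2$ and $D_n$&0.750&0.750&0.750&0.750&0.750\\
$T(\rho^*)$&0.839&0.839&0.839&0.839&0.839\\
$\varphi_{\tau_0}$&0.839&0.874&0.972&1.121&2.623\\
\hline
\end{tabular}
\end{center}

The right side of (\ref{two}) tends to infinity as $s\downarrow1-\sqrt c$. In contrast, $J(-\ell)\ge c(1-\epsilon)/(1+\ell)^2$, so by (\ref{rridge}) every ridge test has efficiency at most $\{c(1-\epsilon)\}^{-1/2}$. The gain on $\Omega_0$ is thus unbounded relative to both $T(\rho^*)$ and the best ridge test.

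Taking the maximum of $k$ standardized ridge statistics, as proposed by Li, Aue, Paul, Peng and Wang (2020), does not close this gap. These statistics are jointly asymptotically normal by Lemma \ref{power} and linearity, and the maximum of $k$ standard normal variables has density at most $k/\sqrt{2\pi}$. The limiting power of that test is therefore at most $\alpha+k\vartheta\{4\pi c(1-\epsilon)\}^{-1/2}$. By choosing first $\vartheta$, then $s$ and then $\epsilon$, we can make it arbitrarily close to $\alpha$ while the limiting power of $\varphi_{\tau_0}$ is arbitrarily close to one.

\section{Conclusion}

For each regular limiting spectrum without outliers, we obtained the maximin local power on $\Omega_0$ over all tests, and the largest factor by which a weighted average or a ridge test can be improved uniformly in the direction of the mean. Tests of exact size attain both bounds, and a single equation in the population spectrum decides whether the gain is strict. The results that do not involve $T^2$ hold for $c\ge1$ as well.

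The power statements are limits along sequences with a given limiting spectrum, so they do not conflict with the finite-sample admissibility of Hotelling's test (Stein, 1956). The estimator $\hat F$ was chosen to allow a short proof, and our bound on its error is only logarithmic in $N$. Any estimator based on the eigenvalues of $G$ that is finitely supported and satisfies Lemma \ref{estimate} may replace it. We make no claim about the size of the gain in moderate samples.

\section*{Appendix A.}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We take $\bmu_0=\boldsymbol0$. Since $G$ is unchanged by rotations of the observations, we take $\Sigma=\Lambda$ when studying its law. Thus $X=\Lambda^{1/2}Y+\sqrt N\bmu\e'$, where $Y$ has independent standard normal entries and rows $\y_1',\ldots,\y_p'$. Put $G_0=N^{-1}\sum_jt_j\y_j\y_j'$.

The norm $\|Y\|/\sqrt N$ is bounded by a constant with probability tending to one. Hence, if $\Delta^2=O(n^{-1/2})$,
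\begin{equation}\label{perturb}
\|G-G_0\|=O_p(n^{-1/4}),
\end{equation}
and there is an integer $L$ for which the event $\mathcal E=\{\|\Sigma\|,\|G\|,\|G_0\|<L\}$ has probability tending to one. Polynomial approximation then gives $\|f(G)-f(G_0)\|=o_p(1)$ for continuous $f$. The letter $C$ denotes constants that do not depend on $n$, and $W_1$ is the Wasserstein distance.

\subsection*{A.1.~~Preliminary results}

The continuity argument in the first lemma follows Silverstein and Choi (1995). The measures $P_t$ form a subordination kernel of the kind introduced by Biane (1998).

\begin{apd}[Properties of $\omega$]\label{omega}
Let $c>0$ and let $F$ have compact support in $(0,\infty)$.

{\rm (i)} The function $\omega$ extends continuously to the closed upper half-plane, where $J(\omega(z))\le1$ and $Z(\omega(z))=z$. If $c\le1$, then $\omega(0)=0$.

{\rm (ii)} Let $c_k\to c$ and $F_k\Rightarrow F$, with supports in a fixed compact subset of $(0,\infty)$. Let $\nu_k\Rightarrow\nu$, with supports in a fixed compact subset of the open set $\{t>0:J(t)>1\}$. Then the corresponding quantities satisfy $\omega_k\to\omega$ and $h_{k,\nu_k}\to h_\nu$ locally uniformly, and $\chi_k(\nu_k)\to\chi(\nu)$.

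{\rm (iii)} For real $t$, the function $1/(t-\omega(z))$ is the Stieltjes transform of a probability measure $P_t$. If $J(t)>1$, then $P_t$ has no atoms and $dP_t=h_t\,dP_0$. The map $\Pi\mapsto P_\Pi=\int P_t\,d\Pi(t)$ is injective on finite signed measures.
\end{apd}
\pf
Whenever $J(w_1)$ and $J(w_2)$ are finite,
\begin{equation}\label{diff}
Z(w_1)-Z(w_2)=(w_1-w_2)\left\{1-c\int\frac{s^2\,dF(s)}{(s-w_1)(s-w_2)}\right\}.
\end{equation}
Taking $w_2=\bar w_1$ shows that $J(\omega(z))<1$ on $\mathbb C^+$. Since $Z(w)=w+ca_1+c\int s^2/(w-s)\,dF$, it follows that $|\omega(z)-z|\le ca_1+\sqrt{ca_2}$.

The map $Z$ is injective on $\{w:\im w\ge0,\ J(w)\le1\}$. Indeed, if the braces in (\ref{diff}) vanish there, then equality holds in the Cauchy--Schwarz inequality. This forces $w_1=\bar w_2$, and hence $w_1=w_2$.

Let $(c_k,F_k)$ be as in (ii), and let $z_k\in\mathbb C^+$ converge to $z$. The sequence $w_k=\omega_k(z_k)$ is bounded. Pass to a subsequence with limit $w$, and take random variables $s_k\sim F_k$ converging almost surely to $s\sim F$. Fatou's lemma gives $J(w)\le1$, so $s\ne w$ almost surely. The variables $s_k^2/(w_k-s_k)$ converge almost surely and are bounded in $L^2$, so $Z(w)=z$. By injectivity, $w$ is determined by $z$. This proves the continuous extension and the locally uniform convergence of $\omega_k$. If $c\le1$, then $J(0)=c$ and $Z(0)=0$ give $\omega(0)=0$.

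The set $\{J>1\}$ is open by Fatou's lemma, and $\omega$ avoids it. This gives the convergence of $h_{k,\nu_k}$. The measures $P_{0,k}$ have uniformly bounded supports and converge weakly to $P_0$, which completes (ii).

The function $1/(t-\omega(z))$ maps $\mathbb C^+$ into itself and is asymptotic to $-1/z$, so it is the transform of a probability measure. If $J(t)>1$, it is continuous up to the real line, and $P_t$ has Lebesgue density $\im\omega/(\pi|\omega-t|^2)$. On the open set $\{x:\omega(x)\ne0\}$, the measure $P_0$ has density $\im\omega/(\pi|\omega|^2)$, and off this set $h_t=0$. Hence $dP_t=h_t\,dP_0$. Finally, the transform of $P_\Pi$ at $z$ is the transform of $\Pi$ at $\omega(z)$. As $\omega(\mathbb C^+)$ is open, $P_\Pi$ determines $\Pi$. \hfill$\square$

\begin{apd}[Moments of the standard weights]\label{moments}
Under {\rm (B3)}, formulas {\rm (\ref{rrho})} and {\rm (\ref{rridge})} hold for $t\in K$, and $\chi(\nu)>0$ for $\nu\in\mathcal P(K)$. If $c<1$, the functions $g_0$ and $x$ have correlation $\kappa$, and $f_{\rho^*}$ is a positive multiple of $g_0/\sd(g_0)+x/\sd(x)$.
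\end{apd}
\pf
The expansion $\omega(z)=z-ca_1-ca_2/z+O(z^{-2})$ gives $\int x\,dP_0=ca_1$, $\Var x=ca_2$ and $\Cov(x,h_t)=t$. In particular $\Cov(x,h_\nu)>0$, so $\chi(\nu)>0$.

If $c<1$, then $P_0(\{0\})=\lim_{z\to0}z/\omega(z)=Z'(0)=1-c$. Hence $\Var g_0=c(1-c)$, $\Cov(g_0,x)=c(1-c)a_1$ and $\Cov(g_0,h_t)=1-c$. Substitution gives (\ref{rrho}) and the last assertion.

Since $g_\lambda=1-\lambda/(x+\lambda)$, evaluating the transforms at $-\lambda$ gives
\[
\Cov(g_\lambda,h_t)=\frac{\lambda t}{\ell(t+\ell)},\qquad \Var g_\lambda=\frac{\lambda^2}{\ell^2}\{\omega'(-\lambda)-1\}.
\]
Now (\ref{rridge}) follows from $1/\omega'(-\lambda)=Z'(-\ell)=1-J(-\ell)$. \hfill$\square$

\begin{apd}[Quadratic forms]\label{clt}
Let $B_N$ be symmetric matrices with $\|B_N\|\to0$ and $2\tr B_N^2\to\sigma^2$. If $\bg$ is standard normal, then $\bg'B_N\bg-\tr B_N\xrightarrow{d}\mathcal N(0,\sigma^2)$. If $B_N$ has zero diagonal and $\beps$ consists of independent symmetric signs, then $\beps'B_N\beps\xrightarrow{d}\mathcal N(0,\sigma^2)$.
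\end{apd}
\pf
For $\sigma=0$ use Chebyshev's inequality. Otherwise, the first assertion is Lyapunov's theorem after diagonalization, and the second is a special case of Theorem 5.2 of de Jong (1987). \hfill$\square$

\medskip
We apply this lemma conditionally, with its hypotheses holding in probability. This is justified by passing to almost surely convergent subsequences.

\begin{apd}[Weighted spectral measures]\label{spectral}
Assume {\rm (B1)--(B3)}, and let $f$ be continuous. Let $\ba$ be nonrandom unit vectors with coordinates $a_{(j)}$ such that $\sum_ja_{(j)}^2\delta_{t_j}\Rightarrow\nu$. Then both
\[
N^{-1}\ba'Yf(G_0)Y'\ba\qquad\mbox{and}\qquad N^{-1}\sum_ja_{(j)}^2\,\y_j'f(G_0)\y_j
\]
converge in probability to $\int fh_\nu\,dP_0$.
\end{apd}
\pf
Each expression is the integral of $f$ against a positive measure carried by the spectrum of $G_0$. It is therefore enough to take $f(x)=1/(x-z)$ with $z\in\mathbb C^+$. Let $R_j=(G_0-t_j\y_j\y_j'/N-zI_N)^{-1}$ and $q_j=\y_j'R_j\y_j/N$. The Sherman--Morrison formula gives
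\begin{equation}\label{SM}
W_{jk}:=N^{-1}\y_j'(G_0-zI_N)^{-1}\y_k=\frac{N^{-1}\y_j'R_j\y_k}{1+t_jq_j}.
\end{equation}
Since $\im(zq_j)\ge0$, we have $|1+t_jq_j|\ge\im z/|z|$. The matrix $R_j$ is independent of $\y_j$, has norm at most $1/\im z$, and differs from $(G_0-zI_N)^{-1}$ by a matrix of rank one. Hence
\begin{equation}\label{q}
\E\bigl|q_j-N^{-1}\tr(G_0-zI_N)^{-1}\bigr|\le CN^{-1/2},\qquad \E|W_{jk}|^2\le C/N\quad(j\ne k).
\end{equation}
The normalized trace tends to $-1/\omega(z)$, so $\max_j\E|W_{jj}-1/(t_j-\omega(z))|\to0$. Changing the sign of a single row of $Y$ shows that the $W_{jk}$ with $j<k$ are orthogonal in $L^2$. Thus $\E|\sum_{j\ne k}a_{(j)}a_{(k)}W_{jk}|^2\le C/N$. Both expressions therefore tend to $\int(t-\omega(z))^{-1}d\nu(t)$, and Lemma \ref{omega}(iii) finishes the proof. \hfill$\square$

\medskip
Under $H_0$, write $X=\sqrt N\sum_{i\le q}\sqrt{l_i}\,\bu_i\bv_i'$, where $q=\min(p,N)$, and put $l_i=0$ for $i>q$. Lebesgue measure on matrices is invariant under left and right rotations. We may therefore take $(\bv_1,\ldots,\bv_N)$ to be Haar distributed and independent of $l=(l_i)$ and $U=(\bu_1,\ldots,\bu_p)$, while $U$ given $l$ has density proportional to
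\begin{equation}\label{tilt}
\exp\Bigl(-\frac N2\sum_{i\le q}l_i\,\bu_i'\Lambda^{-1}\bu_i\Bigr)
\end{equation}
with respect to Haar measure.

The next lemma controls individual eigenvectors. Sharper estimates of this type were derived from local laws by Lin and Pan (2024). We give a direct proof of the averaged form that we need.

\begin{apd}[Diagonal overlaps]\label{overlap}
Assume $H_0$ and {\rm (B1)--(B3)}. Let $\psi\ge0$ be bounded and continuous with $\int\psi\,dF=1$, and let $d\nu=\psi\,dF$. Put $M=Y'\psi(\Lambda)Y/N$, $M_{ij}=\bv_i'M\bv_j$ and $\xi_i=M_{ii}-c\,h_\nu(l_i)$. Then $N^{-1}\sum_{i\le N}\xi_i^2\to0$ in probability.
\end{apd}
\pf
For large $n$, indices $i>q$ occur only if $c\le1$, and then $M_{ii}=h_\nu(0)=0$. So we consider only $i\le q$. Put $A=U'\Lambda^{-1}\psi(\Lambda)U$, $B=U'\Lambda^{-1}U$ and $D_{ij}=A_{ii}-A_{jj}$. The norms of $A$ and $B$ are bounded, and $M_{ii}=l_iA_{ii}$.

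For $i\ne j$, rotate the pair $(\bu_i,\bu_j)$ in its plane. The derivatives with respect to the angle of $A_{ij}$, of $D_{ij}$ and of the logarithm of (\ref{tilt}) are $-D_{ij}$, $4A_{ij}$ and $-N(l_i-l_j)B_{ij}$, respectively. Integration by parts, applied to $A_{ij}D_{ij}$, gives
\[
\E[4A_{ij}^2-D_{ij}^2\mid l]=N(l_i-l_j)\,\E[A_{ij}B_{ij}D_{ij}\mid l].
\]
Therefore
\begin{equation}\label{ibp}
\E[D_{ij}^2\mid l]\le4\E[A_{ij}^2\mid l]+CN|l_i-l_j|\,\E[\,|A_{ij}B_{ij}|\mid l].
\end{equation}

Write $i\sim_kj$ if $i\ne j$ and $l_i,l_j$ lie in the same dyadic interval of length $2^{-k}$, and put $\mathcal D_k=2^kN^{-2}\sum_{i\sim_kj}D_{ij}^2$. For each pair, $\sum_k1_{\{i\sim_kj\}}2^k|l_i-l_j|\le2$. Also, $\sum_{i,j}A_{ij}^2$ and $\sum_{i,j}|A_{ij}B_{ij}|$ are at most $CN$. For any fixed integer $k_0\ge1$, (\ref{ibp}) thus yields
\[
\sum_{k=k_0+1}^{2k_0}\E\mathcal D_k\le C4^{k_0}/N+C,
\]
with $C$ independent of $k_0$. For each large $n$ we can therefore choose a nonrandom $k\in(k_0,2k_0]$ with $\E\mathcal D_k\le C/k_0$.

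Work on $\mathcal E$, and let $I$ range over the $2^kL$ dyadic intervals in $[0,L)$. Let $\bar A_I$ be the average of the $A_{ii}$ with $l_i\in I$. The Cauchy--Schwarz inequality within $I$ gives $\sum_{l_i\in I}|A_{ii}-\bar A_I|\le(\sum_{l_i,l_j\in I}D_{ij}^2)^{1/2}$. Applying it again across the intervals, we get
\[
N^{-1}\sum_I\sum_{l_i\in I}|A_{ii}-\bar A_I|\le(L\mathcal D_k)^{1/2}.
\]
For any constant $b_I$ we have $\sum_{l_i\in I}|\xi_i|\le|\sum_{l_i\in I}\xi_i|+2\sum_{l_i\in I}|\xi_i-b_I|$. Take $b_I=x_I\bar A_I-c\,h_\nu(x_I)$, where $x_I$ is the left endpoint of $I$. Then
\[
\frac1N\sum_i|\xi_i|\le\sum_I\Bigl|\frac1N\sum_{l_i\in I}\xi_i\Bigr|
+C\bigl\{\mathcal D_k^{1/2}+2^{-k_0}+{\rm osc}(2^{-k_0})\bigr\},
\]
where ${\rm osc}$ is the modulus of continuity of $h_\nu$ on $[0,L]$.

By Lemma \ref{spectral} with $a_{(j)}^2$ proportional to $\psi(t_j)$, the measure $N^{-1}\sum_iM_{ii}\delta_{l_i}$ converges weakly in probability to $cP_\nu$. So does $N^{-1}\sum_ic\,h_\nu(l_i)\delta_{l_i}$. The limit has no atoms, so the first term on the right is $o_p(1)$ for fixed $k_0$. Letting $k_0\to\infty$ shows that $N^{-1}\sum_i|\xi_i|=o_p(1)$. The lemma follows because the $\xi_i$ are bounded on $\mathcal E$. \hfill$\square$

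\subsection*{A.2.~~Proof of Lemma \ref{power}}

Changing the signs of the observations replaces $G$ by $\diag(\beps)G\diag(\beps)$. This leaves $\hat f$ unchanged and turns $\e'\hat f(G)\e$ into $\beps'\hat f(G)\beps/N$. The rejection probabilities therefore average to $\alpha$ over every orbit of the sign changes, which proves (i).

For (ii), put $A=\hat f(G)-N^{-1}\{\tr\hat f(G)\}I_N$, so that $Q(\hat f)=\sqrt N\e'A\e$. We have $\tr A=0$, $\|A\|=O_p(1)$ and $N^{-1}\tr A^2\to\Var f$ in probability.

By rotation invariance of $Y$, the law of $Q(\hat f)$ is unchanged if $\e$ is replaced, both in $X$ and in $Q$, by any other unit vector. To find this law, we may thus take $\e$ uniform on the sphere and independent of $Y$. Put
\[
\ba=\Lambda^{-1/2}\bmu/\Delta,\qquad \y=X'\Lambda^{-1/2}\ba=Y'\ba+\sqrt N\Delta\,\e,\qquad
\bb=\y/\|\y\|,\qquad \zeta=\bb'\e .
\]
Since $\e'\y=\sqrt N\Delta+O_p(1)$ and $\|\y\|^2/N\to1$, we have $\sqrt N\zeta^2\to\vartheta$ in probability. By (\ref{perturb}) and Lemma \ref{spectral}, $\bb'A\bb\to\Cov(f,h_\nu)$ in probability.

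The density of $\e$ given $X$ is proportional to $\exp(\sqrt N\Delta\,\y'\e)$, which depends on $\e$ only through $\zeta$. Hence we can write
\[
\e=\zeta\bb+\sqrt{1-\zeta^2}\,\frac{\bg_\perp}{\|\bg_\perp\|},\qquad \bg_\perp=\bg-(\bb'\bg)\bb,
\]
where $\bg$ is standard normal and independent of $(X,\zeta)$. Here $\bb'A\bg_\perp=O_p(1)$ and $\bg_\perp'A\bg_\perp=\bg'A\bg+O_p(1)$. It follows that
\[
Q(\hat f)=\sqrt N\zeta^2\,\bb'A\bb+N^{-1/2}\bg'A\bg+o_p(1),
\]
and Lemma \ref{clt} gives the stated limit.

The critical value for $Q(\hat f)$ is the conditional upper $\alpha$ point of $N^{-1/2}\sum_{i\ne j}A_{ij}\varepsilon_i\varepsilon_j$. Let $A^0=f(G_0)-N^{-1}\{\tr f(G_0)\}I_N$, so that $\|A-A^0\|=o_p(1)$. The law of $A^0$ is invariant under orthogonal conjugation. Given its eigenvalues, each diagonal entry therefore has mean zero and variance at most $2\|A^0\|^2/N$. Hence $N^{-1}\sum_iA_{ii}^2=o_p(1)$. By Lemma \ref{clt}, the critical value tends in probability to $\sqrt2\sd(f)z_\alpha$, and the formula for the efficiency follows. \hfill$\square$

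\subsection*{A.3.~~Proof of Proposition \ref{upper}}

First let $d\nu=\psi\,dF$, with $\psi$ as in Lemma \ref{overlap}, and write $\chi=\chi(\nu)$ and $\Psi=\psi(\Lambda)$. Consider the prior
\[
\Sigma=O\Lambda O',\qquad \bmu=\sqrt{\epsilon/N}\,O\Lambda^{1/2}\Psi^{1/2}\bg,\qquad \epsilon=\vartheta\sqrt N/p,
\]
where $O$ is Haar distributed and $\bg$ is an independent standard normal vector. By Chebyshev's inequality, (B4) holds in prior probability.

Let $\bar\varphi_n(X)=\int\varphi_n(OX)\,dO$. This is a function of $G$. Writing $\E_0$ for expectation under $\bmu=\boldsymbol0$ and $\Sigma=\Lambda$, we have $\limsup_n\E_0\bar\varphi_n\le\alpha$. The prior mean of the power of $\varphi_n$ is $\E_0[\bar\varphi_n\mathcal L_n]$, where $\mathcal L_n$ is the density of $\mathcal N_p(\boldsymbol0,I_p+\epsilon\Psi)$ relative to $\mathcal N_p(\boldsymbol0,I_p)$, evaluated at $Y\e$. Expanding in $\epsilon$ and using $\tr M=\tr\Psi+O_p(1)$, we obtain under the null hypothesis
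\[
\log\mathcal L_n=\frac{\vartheta}{2\hat c}\sqrt N\Bigl(\e'M\e-\frac{\tr M}{N}\Bigr)-\frac{\vartheta^2}{4c}\int\psi^2dF+o_p(1).
\]

The vector with coordinates $w_i=\bv_i'\e$ is uniform on the sphere and independent of $l$ and $(M_{ij})$. Put
\[
\mathcal Z_n=Q(h_\nu)=\sqrt N\sum_ih_\nu(l_i)(w_i^2-N^{-1}),\qquad
\mathcal R_n=\sqrt N\sum_{i\ne j}M_{ij}w_iw_j .
\]
The conditional variance of $\sqrt N\sum_i\xi_i(w_i^2-N^{-1})$ is at most $2N^{-1}\sum_i\xi_i^2$. Lemma \ref{overlap} therefore gives
\begin{equation}\label{split}
\sqrt N(\e'M\e-N^{-1}\tr M)=c\mathcal Z_n+\mathcal R_n+o_p(1).
\end{equation}
Write $w_i=\eta_i/(\sum_j\eta_j^2)^{1/2}$ with independent standard normal $\eta_i$. Lemma \ref{clt} shows that $\mathcal Z_n\xrightarrow{d}\mathcal N(0,2\chi^2)$.

We next show that $\mathcal R_n$ is asymptotically independent of $G$. Replacing each $\bu_i$ by $\varepsilon_i\bu_i$, with independent symmetric signs, preserves (\ref{tilt}) and leaves $G$ unchanged. It turns $\mathcal R_n$ into $\beps'B\beps$, where $B_{ii}=0$ and $B_{ij}=\sqrt NM_{ij}w_iw_j$ for $i\ne j$. We have
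\[
\|B\|\le2\sqrt N\|M\|\max_iw_i^2=o_p(1).
\]
Given $(M_{ij})$, the variance of $N^{-1}\sum_{i\ne j}M_{ij}^2\eta_i^2\eta_j^2$ is at most $CN^{-2}\sum_i(\sum_jM_{ij}^2)^2\le C\|M\|^4/N$. Hence
\[
\tr B^2=N^{-1}\tr M^2-N^{-1}\sum_iM_{ii}^2+o_p(1).
\]
The first term is the second spectral moment of a Wishart matrix and tends to $c\int\psi^2dF+c^2$. The second tends to $c^2(1+\chi^2)$ by Lemma \ref{overlap}. By Lemma \ref{clt}, the conditional law of $\mathcal R_n$ given $G$ converges in probability to $\mathcal N(0,\sigma^2)$, where
\[
\sigma^2=2c\int\psi^2dF-2c^2\chi^2 .
\]

Every subsequence thus has a further subsequence along which $(\bar\varphi_n,\mathcal Z_n,\mathcal R_n)$ converges in law to some $(\bar\varphi,\mathcal Z,\mathcal R)$. Here $0\le\bar\varphi\le1$, $\E\bar\varphi\le\alpha$, and $\mathcal R$ is independent of $(\bar\varphi,\mathcal Z)$. By (\ref{split}), $\mathcal L_n$ converges jointly with these variables to
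\[
\exp\Bigl(\frac{\vartheta\mathcal Z}{2}-\frac{\vartheta^2\chi^2}{4}\Bigr)
\exp\Bigl(\frac{\vartheta\mathcal R}{2c}-\frac{\vartheta^2\sigma^2}{8c^2}\Bigr).
\]
Each factor has mean one, so the $\mathcal L_n$ are uniformly integrable. Consequently,
\[
\E_0[\bar\varphi_n\mathcal L_n]\to\E\bigl[\bar\varphi\exp(\vartheta\mathcal Z/2-\vartheta^2\chi^2/4)\bigr]\le\beta(\chi),
\]
where the inequality is the Neyman--Pearson lemma for a normal shift.

Choose parameter sets with prior probability tending to one on which the convergence in (B4) is uniform. Each contains a point whose power exceeds the prior mean by at most $o(1)$. This proves the proposition when $d\nu=\psi\,dF$.

Since $K$ is the support of $F$, such measures are weakly dense in $\mathcal P(K)$. For general $\nu$, take $\nu^{(k)}\Rightarrow\nu$ of this form, so that $\chi(\nu^{(k)})\to\chi(\nu)$ by Lemma \ref{omega}(ii). At sample size $n$, use the alternative constructed for $\nu^{(k_n)}$, where $k_n\to\infty$ sufficiently slowly. \hfill$\square$

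\subsection*{A.4.~~Proof of Lemma \ref{estimate}}

On $\mathcal E$ and for $|z|\ge4L$, we have $|zu(z)-1|\le1/3$ and $|u(z)|\le1/(3L)$. In particular, $u$ has no zero there, and $|u|\ge1/(6L)$ on the circle $|z|=4L$. Define
\[
\epsilon(z)=zu(z)-1-\hat c\int\frac{su(z)}{1-su(z)}\,dF_p(s),
\]
and let $u_0$ and $\epsilon_0$ be the same functions formed from $G_0$.

By (\ref{SM}), $zu_0(z)-1=-N^{-1}\sum_jt_jq_j/(1+t_jq_j)$. On $\mathcal E$ and the circle, $|t_jq_j|\le1/3$, because $t_j\|\y_j\|^2/N\le\|G_0\|$. The event $\mathcal E$ implies $\|G_0-t_j\y_j\y_j'/N\|\le L$, an event that is independent of $\y_j$ and on which $\|R_j\|\le1/(3L)$. As in (\ref{q}), we obtain $\E[1_{\mathcal E}|q_j+u_0(z)|]\le CN^{-1/2}$. Hence $\E[1_{\mathcal E}|\epsilon_0(z)|]\le CN^{-1/2}$ uniformly on the circle. With (\ref{perturb}), this gives $\oint|\epsilon(z)|\,|dz|=O_p(n^{-1/4})$.

Near infinity, (\ref{series}) gives $\epsilon=\hat c\sum_k(\tilde a_k-\int s^kdF_p)u^k$. By Cauchy's formula,
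\[
\hat c\Bigl(\tilde a_k-\int s^kdF_p\Bigr)=-\frac1{2\pi i}\oint_{|z|=4L}\frac{\epsilon(z)u'(z)}{u(z)^{k+1}}\,dz .
\]
Thus $\max_{k\le d}|\tilde a_k-\int s^kdF_p|=O_p(C^dn^{-1/4})$.

With probability tending to one, $\|\Sigma\|\le\hat L\le2L$, since $\|G\|$ is at least each diagonal entry of $XX'/N$. Rounding $F_p$ up to the grid then changes its $k$th moment by at most $k\hat L^k/N$. By the definition of $\tilde F$, the first $d$ moments of $\tilde F$ and $F_p$ therefore differ by $O_p(C^dn^{-1/4})$, uniformly in $k\le d$.

Proposition 1 of Kong and Valiant (2017), a consequence of Jackson's theorem, states that two probability measures on $[-1,1]$ whose vectors of first $d$ moments are at Euclidean distance $\eta$ satisfy $W_1\le C/d+C3^d\eta$. After rescaling, and since $C^d=n^{o(1)}$, we get $W_1(\tilde F,F_p)=O_p(1/d)$.

The trimming removes mass at most $1/m$, so $\hat F\Rightarrow F$ in probability. A retained interval at distance $\eta$ from the support of $F_p$ forces $W_1(\tilde F,F_p)\ge\eta m^{-2}$. All points of $\hat K$ are therefore within $O_p(m^2/d+1/m)=o_p(1)$ of that support, and hence within $o_p(1)$ of $K$ by (B2). Conversely, $\hat F\Rightarrow F$ and the compactness of $K$ imply $\sup_{t\in K}{\rm dist}(t,\hat K)=o_p(1)$. \hfill$\square$

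\subsection*{A.5.~~Proof of Proposition \ref{main}}

The minima (\ref{V}) and (\ref{gamma}) exist by compactness and Lemma \ref{omega}(ii). Proposition \ref{upper}, applied at the minimizers, proves both upper bounds.

For attainment we treat the two parts together. In (i), let $\mathcal S$ be the constraint set of (\ref{V}) and put $r\equiv1$. In (ii), let $\mathcal S=\mathcal P(K)$. In both cases the functions
\[
u_\nu=\frac{h_\nu-1}{\int r\,d\nu},\qquad \nu\in\mathcal S,
\]
form a convex subset of $L^2(P_0)$, and we are minimizing the norm over this set. The minimizing element $u_{\nu^*}$ is unique, and it is nonzero by Lemma \ref{moments}. It determines $\nu^*$ by Lemma \ref{omega}(iii), because $(h_\nu-1)\,dP_0=dP_{\nu-\delta_0}$ and $0\notin K$. The projection inequality $\langle u_{\nu^*},u_\nu\rangle\ge\|u_{\nu^*}\|^2$ reads
\begin{equation}\label{proj}
\frac{\Cov(h_{\nu^*},h_\nu)}{\sd(h_{\nu^*})}\ge\|u_{\nu^*}\|\int r\,d\nu\qquad(\nu\in\mathcal S).
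\end{equation}
Here $\|u_{\nu^*}\|$ is $V(\tau)$ in (i) and $\gamma(r)$ in (ii). This is the usual nearest-point argument for convex alternatives; see Ingster and Suslina (2003). By (\ref{proj}) and Lemma \ref{power}, it remains to prove that the weight (\ref{weight}) converges to $h_{\nu^*}$.

By Lemma \ref{estimate} and the subsequence principle, it suffices to consider nonrandom $(c_k,F_k,K_k,\tau_k)\to(c,F,K,\tau)$ with $\tau_k\in[\min K_k,\max K_k]$. For large $k$, the sets $K_k$ lie in a compact neighbourhood of $K$ contained in $\{t>0:J(t)>1\}$. Lemma \ref{omega}(ii) thus applies, and the estimated benchmark converges to $r$ uniformly on that neighbourhood.

There are feasible measures $\nu_k'\Rightarrow\nu^*$. To construct them, first move each point of $K$ to a nearest point of $K_k$. In case (i), then mix the result with a point mass at $\min K_k$ or $\max K_k$ so that its mean becomes $\tau_k$. This second step moves mass in one direction only, so its $W_1$ cost equals the change in the mean, which tends to zero.

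Let $\nu_k$ be the minimizer of the $k$th problem. Every weak limit point of $\nu_k$ lies in $\mathcal S$. Comparison with $\nu_k'$, using Lemma \ref{omega}(ii), shows that it minimizes the limiting problem. Hence $\nu_k\Rightarrow\nu^*$, and $h_{k,\nu_k}\to h_{\nu^*}$ locally uniformly. \hfill$\square$

\subsection*{A.6.~~Proof of Proposition \ref{strict}}

We first express each standard weight as a mixture of the measures $P_t$. The equation $Z(\omega)=z$ gives
\begin{equation}\label{xP}
\int\frac{x}{x-z}\,dP_0(x)=1-\frac{z}{\omega(z)}=c\int\frac{s}{s-\omega(z)}\,dF(s).
\end{equation}
Thus $x\,dP_0=dP_{\Pi_D}$, where $d\Pi_D(s)=cs\,dF(s)$.

Fix $\lambda\ge0$, with $c<1$ if $\lambda=0$, and put $\ell=-\omega(-\lambda)\ge0$. Define
\[
b=\int g_\lambda\,dP_0=c\int\frac{s\,dF(s)}{s+\ell}\in(0,1),\qquad
A(w)=c\int\frac{s\,dF(s)}{(s+\ell)(s-w)},
\]
and $D(w)=1-b-wA(w)$. By (\ref{diff}),
\begin{equation}\label{D}
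Z(w)+\lambda=(w+\ell)D(w).
\end{equation}
By (\ref{xP}) and (\ref{D}),
\[
\int\frac{g_\lambda(x)}{x-z}\,dP_0(x)=\frac1{z+\lambda}\left\{\int\frac{x\,dP_0(x)}{x-z}-b\right\}=\frac{A(\omega(z))}{D(\omega(z))}.
\]
The function $A$ maps $\mathbb C^+$ into itself. So does $-D/A=w-(1-b)/A$, and therefore so does $A/D$. Since $A/D\sim-b/w$ at infinity, $A/D$ is the Stieltjes transform of a positive measure $\Pi_\lambda$ of mass $b$. We conclude that $g_\lambda\,dP_0=dP_{\Pi_\lambda}$.

On $\mathbb R\setminus K$, the functions $A$ and $D$ are real analytic, and they have no common zero because $b<1$. The part of $\Pi_\lambda$ outside $K$ thus consists of one atom at each zero of $D$. For $w\le0$ we have $D(w)\ge1-b>0$. By (\ref{D}), the positive zeros of $D$ outside $K$ are exactly the solutions in $({\rm C}_\lambda)$. Hence $\Pi_\lambda$ is carried by $(0,\infty)$, and it is carried by $K$ if and only if $({\rm C}_\lambda)$ fails.

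Now let $f=\theta_1g_\lambda+\theta_2x$, where $\theta_1,\theta_2\ge0$ are not both zero, and put $\Pi=\theta_1\Pi_\lambda+\theta_2\Pi_D$. For $\nu\in\mathcal P(K)$, equality holds in $\int r_f\,d\nu\le\chi(\nu)$ if and only if $h_\nu=k_1+k_2f$ almost everywhere with respect to $P_0$, for some $k_1$ and some $k_2>0$. By Lemma \ref{omega}(iii), this means $\nu=k_1\delta_0+k_2\Pi$. Neither $\nu$ nor $\Pi$ charges zero, so $k_1=0$. Thus equality holds if and only if
\[
\nu=\bar\Pi:=\Pi/\Pi(\mathbb R).
\]
Since the minimum in (\ref{gamma}) is attained, $\gamma(r_f)=1$ if and only if $\Pi$ is carried by $K$. This proves (i).

For (ii), take $f=f_{\rho^*}$. Every $\nu$ with mean $\tau_0$ has $\int r_f\,d\nu=V_0$. Hence $V(\tau_0)\ge\gamma(r_f)V_0$, which gives the first assertion. If $({\rm C}_0)$ fails, then $\bar\Pi\in\mathcal P(K)$ and $h_{\bar\Pi}$ is proportional to $f$. By Lemma \ref{moments}, $h_{\bar\Pi}$ then has the same covariance with $g_0/\sd(g_0)$ as with $x/\sd(x)$. That is,
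\[
\sqrt{(1-c)/c}=\int t\,d\bar\Pi(t)\Big/\sqrt{ca_2}.
\]
So $\bar\Pi$ has mean $\tau_0$, and $V(\tau_0)\le\chi(\bar\Pi)=\int r_f\,d\bar\Pi=V_0$.

For (iii), consider $1+\lambda/t-c\int s/(s-t)\,dF(s)$. This function is positive for small $t>0$ and for $t>\max K$, and it is continuous and strictly decreasing on $(0,a)$. By monotone convergence, it has a zero in $(0,a)$ exactly when (\ref{edge}) holds.

For (iv), take $d\nu=s\,dF/a_1$, for which $h_\nu=x/(ca_1)$ almost everywhere. The ratio in (\ref{gamma}) is then the reciprocal of the correlation of $f_{\rho^*}$ and $x$. By Lemma \ref{moments}, this correlation is $\sqrt{(1+\kappa)/2}$. \hfill$\square$

\subsection*{A.7.~~Proof of Proposition \ref{outlier}}

Choose $[a,b]$ containing the support of $F$ in its interior, with $a>0$ so small that $c\int s/(s-a)\,dF<1$. This is possible because $c<1$. Let $F_\triangle$ have density $2(s-a)/(b-a)^2$ on $[a,b]$, and put
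\[
F^{(k)}=(1-k^{-1})F+k^{-1}F_\triangle .
\]
This measure has support $[a,b]$ and satisfies (B3), and its quantiles provide eigenvalues that satisfy (B2). For large $k$ it violates (\ref{edge}) with $\lambda=0$, because $\int s/(s-a)\,dF_\triangle$ is finite.

By Proposition \ref{strict}(ii) and (iii), there is a measure $\nu^{(k)}$ on $[a,b]$ with mean $\tau_0^{(k)}$ and $\chi^{(k)}(\nu^{(k)})=V_0^{(k)}$, where the superscript refers to $F^{(k)}$. Proposition \ref{upper} supplies alternatives with limits $F^{(k)}$, $\nu^{(k)}$ and $\vartheta$ along which the upper limit of the power is at most $\beta(V_0^{(k)})$. As $k\to\infty$, we have $F^{(k)}\Rightarrow F$, $\tau_0^{(k)}\to\tau_0$ and $V_0^{(k)}\to V_0$, and $\nu^{(k)}$ converges along a subsequence. Letting $k$ increase through this subsequence sufficiently slowly with $n$ gives the required alternatives. \hfill$\square$

\section*{References}
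\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bai, Z., Chen, J. and Yao, J. (2010). On estimation of the population spectral distribution from a high-dimensional sample covariance matrix. {\it Aust. N. Z. J. Stat.} {\bf 52}, 423--437.
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. {\it Statist. Sinica} {\bf 6}, 311--329.
\item Biane, P. (1998). Processes with free increments. {\it Math. Z.} {\bf 227}, 143--174.
\item Chen, L. S., Paul, D., Prentice, R. L. and Wang, P. (2011). A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. {\it J. Amer. Statist. Assoc.} {\bf 106}, 1345--1360.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. {\it Probab. Theory Related Fields} {\bf 75}, 261--277.
\item Dempster, A. P. (1958). A high dimensional two sample significance test. {\it Ann. Math. Statist.} {\bf 29}, 995--1010.
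\item Feng, L., Zhou, L. and Wang, X. (2026). Elliptical regularized Hotelling testing for high dimensional data. arXiv:2606.25942.
\item Hyodo, M. and Nishiyama, T. (2014). A one-sample location test based on weighted averaging of two test statistics in high-dimensional data. arXiv preprint.
\item Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, New York.
\item Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. {\it Ann. Statist.} {\bf 45}, 2218--2247. arXiv:1602.00061.
\item L\"auter, J. (1996). Exact $t$ and $F$ tests for analyzing studies with multiple endpoints. {\it Biometrics} {\bf 52}, 964--970.
\item Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. {\it Probab. Theory Related Fields} {\bf 151}, 233--264.
\item Li, H., Aue, A. and Paul, D. (2020). High-dimensional general linear hypothesis tests via non-linear spectral shrinkage. {\it Bernoulli} {\bf 26}, 2541--2571.
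\item Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. {\it Ann. Statist.} {\bf 48}, 1815--1847. arXiv:1609.08725.
\item Lin, Z. and Pan, G. (2024). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.
\item Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.
\item Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. {\it J. Multivariate Anal.} {\bf 55}, 331--339.
\item Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. {\it J. Multivariate Anal.} {\bf 54}, 295--309.
\item Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. {\it Ann. Math. Statist.} {\bf 27}, 616--623.
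\item Wang, P. (2026). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.
\item Wang, R. and Xu, X. (2019). A feasible high dimensional randomization test for the mean vector. {\it J. Statist. Plann. Inference} {\bf 199}, 160--178.
\item Zhao, P., Feng, L. and Wang, X. (2026). Cauchy-combined Hettmansperger--Randles location tests in high dimensions. arXiv:2610.04251.
\end{list}

\end{document}
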